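# On the Weak NP-hardness of the Product Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Given items with integer profits and weights, the Product Knapsack Problem (PKP) asks for a subset that fits a given capacity and has the largest product of profits. We give a short proof of the known result that PKP is weakly NP-hard. The reduction pads an ordinary knapsack instance with dummy items and adds one integer $M$ to all profits and weights. The original profit of a solution can then be read as the second digit of its product in base $M$. No logarithms, rounding or error estimates are needed, and the only result assumed is the NP-completeness of Subset Sum. The same proof shows that PKP remains NP-hard when every profit is positive and equal to the corresponding weight.

**Keywords** Knapsack problem · Product objective · Complexity · Dynamic programming

## 1 Introduction

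Knapsack problems ask for the best choice of *items* from a set $N=\{1,\dots,n\}$ under a single capacity constraint. Item $j$ has a profit $p_j$ and a weight $w_j$. For a set $S$ of items we write $p(S)=\sum_{j\in S}p_j$ and $w(S)=\sum_{j\in S}w_j$. The classical *Knapsack Problem* (KP) is

$$\max\{\,p(S) : S\subseteq N,\ w(S)\le C\,\},$$

where the profits, the weights and the capacity $C$ are positive integers. Deciding whether some $S\subseteq N$ has $w(S)=C$ is the *Subset Sum* problem, which is NP-complete (see [5] and [2, Problem SP13]). Hence KP is NP-hard, even if $p_j=w_j$ for all $j$. This is the only fact that we use without proof.

D'Ambrosio, Furini, Monaci and Traversi [1] replaced the sum of the profits by their product, and obtained the *Product Knapsack Problem*:

(PKP) *input*: Items $j\in N$ with integer profits $p_j$ and integer weights $w_j$, both of any sign, and a positive integer capacity $C$.

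*objective*: Maximize $f(S)=\prod_{j\in S}p_j$ over all $S\subseteq N$ with $w(S)\le C$.

The value $f(\emptyset)$ may be taken as 0 or as 1; our proofs hold for both conventions. Proposition 6 of [1] states that PKP is *weakly NP-hard*. This means that it is NP-hard and can be solved in pseudo-polynomial time, so that it is not strongly NP-hard unless P = NP.

*Earlier proofs of hardness.* The argument in [1] starts from KP and exponentiates the profits. As noted by Pferschy, Schauer and Thielen [7], this transformation is not polynomial, because $2^{p_j}$ has $p_j+1$ bits. NP-hardness was established by Halman, Kovalyov, Quilliot, Shabtay and Zofi [4]. We know their proof only through the account in [7], according to which it relies on advanced calculus.

A more elementary proof, the simplest we are aware of, is given in [7, Theorem 2]. It starts from the Product Partition problem, shown to be strongly NP-hard in [6], and uses rounded multiples of logarithms as weights. For a related problem, whose objective is a sum multiplied by a product, Goldberg and Rudolf [3] reduce from Subset Sum by means of rounded exponentials.

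*Standard tools.* Padding with null items and adding a large constant are folklore ways of fixing the cardinality of a solution. Reading the coefficients of a polynomial from its value at a large integer is known as Kronecker substitution (see, e.g., [8]). What we add is the remark that these devices together give an exact reduction from KP to PKP. To our knowledge, this reduction has not appeared before.

*Paper contribution.* In Sect. 2 we present the reduction and compare it with that of [7]. In Sect. 3 we prove, for completeness, the correctness of a version of the dynamic programming algorithm of [1], and conclude that PKP is weakly NP-hard. Sect. 4 contains closing remarks.

## 2 Reduction from KP

In this section we first transform KP into PKP, and then list the steps of the earlier proof that are no longer needed.

### 2.1 The transformation

Let $I=(n,p,w,C)$ be a KP instance with $n\ge1$. Introduce $n$ *dummy* items $j=n+1,\dots,2n$ with $p_j=w_j=0$, and let

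$$M=C+\prod_{j=1}^{n}(1+p_j).$$

The PKP instance $I'$ has $2n$ items and is defined by

$$p'_j=M+p_j,\qquad w'_j=M+w_j\qquad (j=1,\dots,2n),\qquad C'=nM+C. \tag{1}$$

The number of bits of $M$ is at most linear in the encoding length of $I$, so $I'$ can be computed in polynomial time. Its objective function $f'(S)=\prod_{j\in S}(M+p_j)$ has the following property.

**Observation 1** *If $S\neq\emptyset$, then $f'(S)$, written in base $M$, has exactly $|S|+1$ digits, and its two leading digits are $1$ and $p(S)$.*

*Proof* Let $k=|S|$. The polynomial

$$\prod_{j\in S}(x+p_j)=x^k+p(S)\,x^{k-1}+\cdots$$

has non-negative integer coefficients. Setting $x=1$ shows that their sum is $\prod_{j\in S}(1+p_j)<M$. Hence they are the base-$M$ digits of its value at $x=M$. □

Thus the product favours first the number of items, and then their original profit.

**Proposition 1** *If $S^*$ is an optimal solution of $I'$, then $|S^*|=n$ and $S^*\cap N$ is an optimal solution of $I$.*

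*Proof* A set $S$ is feasible for $I'$ if and only if

$$|S|\,M+w(S)\le nM+C.$$

Since $C<M$, no set of more than $n$ items is feasible. A set of exactly $n$ items is feasible if and only if $w(S)\le C$. In particular, the $n$ dummy items form a feasible set, and by Observation 1 its value has more digits than that of any smaller set. Therefore $|S^*|=n$ and $w(S^*)\le C$, so $S^*\cap N$ is feasible for $I$.

Now take any feasible solution $T$ of $I$, and complete it with dummy items to a set $T'$ of $n$ items. Then $T'$ is feasible for $I'$, so $f'(S^*)\ge f'(T')$. Both numbers have $n+1$ digits and begin with 1. Comparing their second digits gives

$$p(S^*\cap N)=p(S^*)\ge p(T')=p(T). \qquad\square$$

As an illustration, take $n=3$, $p=(2,3,6)$, $w=(7,8,12)$ and $C=16$, so that $M=100$ and $C'=316$. Table 1 lists the feasible solutions of $I$, each completed with dummy items.

**Table 1** Feasible solutions of the example instance and their images in $I'$

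| $T$ | $p(T)$ | Weight of $T'$ in $I'$ | $f'(T')$ | Digits in base 100 |
|---|---|---|---|---|
| $\emptyset$ | 0 | 300 | $100\cdot100\cdot100$ | 1, **0**, 0, 0 |
| $\{1\}$ | 2 | 307 | $102\cdot100\cdot100$ | 1, **2**, 0, 0 |
| $\{2\}$ | 3 | 308 | $103\cdot100\cdot100$ | 1, **3**, 0, 0 |
| $\{1,2\}$ | 5 | 315 | $102\cdot103\cdot100$ | 1, **5**, 6, 0 |
| $\{3\}$ | 6 | 312 | $106\cdot100\cdot100$ | 1, **6**, 0, 0 |

### 2.2 Comparison with the reduction from Product Partition

Product Partition asks whether positive integers $a_1,\dots,a_n$ can be split into two groups with equal products. The proof in [7] gives item $j$ profit $a_j$ and weight $\lfloor Q\log_2 a_j\rfloor$, for an exponentially large integer $Q$. It requires:

1. the NP-hardness of Product Partition [6], where the passage to a multiplicative problem has already been made;
2. the evaluation of logarithms to polynomially many bits in polynomial time;
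3. a lower bound on $\log_2(x+1)-\log_2 x$, obtained by differentiation and concavity;
4. a check that the accumulated rounding error is smaller than the resulting gap.

Transformation (1) replaces the first ingredient by the hardness of KP itself, and the other three by Observation 1.

The two reductions produce different families of hard instances. That of [7] uses the $a_j$ as profits, so it also gives hardness for polynomially bounded profits, which ours does not. Ours preserves the equalities $p_j=w_j$.

## 3 Dynamic Programming and weak NP-hardness

It remains to solve PKP in pseudo-polynomial time. The idea, due to [1], is to store both the largest and the smallest product for each state. We arrange the algorithm so that negative weights and null profits need no separate treatment.

Given a PKP instance, number the items so that those with negative weight come first. Let $D\ge0$ be the sum of the absolute values of the negative weights. Denote by $V_j(s)$ the set of values $f(S)$ taken over all nonempty $S\subseteq\{1,\dots,j\}$ with $w(S)=s$. Such a set $S$ omits item $j$, contains it together with other items, or equals $\{j\}$. Hence $V_0(s)=\emptyset$ and

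$$V_j(s)=V_{j-1}(s)\ \cup\ \{\,p_jv : v\in V_{j-1}(s-w_j)\,\}\ \cup\ \begin{cases}\{p_j\}&\text{if } s=w_j,\\ \emptyset&\text{otherwise.}\end{cases} \tag{2}$$

For $j=1,\dots,n$ and $s=-D,\dots,C$, the algorithm stores only the minimum and the maximum of $V_j(s)$, or records that this set is empty.

**Proposition 2** *PKP can be solved with $O(n(C+D))$ arithmetic operations on integers of polynomial length. For non-negative weights the bound is $O(nC)$.*

*Proof* The map $v\mapsto p_jv$ is non-decreasing or non-increasing. By (2), the extremes of $V_j(s)$ are therefore the extremes of at most five numbers: the two stored for $V_{j-1}(s)$, the two stored for $V_{j-1}(s-w_j)$ multiplied by $p_j$, and $p_j$ itself if $s=w_j$.

No state outside the stored range is needed. If $s-w_j<-D$, then $V_{j-1}(s-w_j)$ is empty by the definition of $D$. If $s-w_j>C$, then $w_j<0$, so all earlier items have negative weight and the set is again empty. Each state thus takes $O(1)$ operations.

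The optimal value is the largest among $f(\emptyset)$ and the maxima stored for $j=n$, and an optimal set is recovered by backtracking. Every stored number is a product of profits of distinct items, so its length is at most the total length of the profits. □

**Proposition 3** *PKP is weakly NP-hard. It remains so on instances with $p_j=w_j>0$ for every item $j$.*

*Proof* By Proposition 1, transformation (1) is a polynomial reduction from KP to PKP. KP is NP-hard on instances with $p_j=w_j$ for all $j$, and (1) maps these to instances with $p'_j=w'_j>0$ for all $j$. Proposition 2 gives a pseudo-polynomial algorithm for all instances of PKP. □

The same transformation works for the decision versions. Let $z$ and $z'$ be the optimal values of $I$ and $I'$. Observation 1 and Proposition 1 give $\lfloor z'/M^{n-1}\rfloor=M+z$. Hence, for every integer $K$,

$$z\ge K\quad\Longleftrightarrow\quad z'\ge (M+K)\,M^{n-1}.$$

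The new threshold has polynomial length, and the weight and value of a given set can be computed in polynomial time. Deciding whether a PKP instance reaches a given value is therefore NP-complete.

## 4 Conclusions

We have proved that PKP is weakly NP-hard by a direct reduction from KP, the route first proposed in [1]. Shifting the profits, instead of exponentiating them, keeps all numbers of polynomial length and reduces the analysis to comparing the leading digits of two integers. The hard instances can be taken to have positive profits equal to their weights, so the hardness of PKP depends neither on negative profits nor on any difference between profits and weights.
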